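# The Optimal Size of an Approximate Inverted Index for Maximum Inner Product Search over Random Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage engine for Maximum Inner Product Search uses an index to select $k'$ of $N$ documents, then re-ranks them to find the top $k$. Bruch, Nardini, Ingber, and Liberty compress the values in such an index and ask whether its inverted lists can also be made much smaller, by replacing them with supersets. We answer this question for random documents and queries with independent, rarely active coordinates and bounded values. We assume that $k$ and $N/k$ grow, that a query and a document share $\Omega(\log(N/k))$ coordinates on average, and that two queries and a document rarely all share a coordinate. We determine the trade-off among index size, recall, and the exponent of $k'$. Static pruning with an explicit rule attains it, and no data structure does better, even one that encodes the whole collection jointly. When all coordinates are equally likely to be active, an index asymptotically smaller than the exact lists has vanishing recall unless $k'=k(N/k)^{1-o(1)}$. If, in addition, queries are no denser than documents, superset lists are optimal for a different task, that of guaranteeing upper-bounds on scores.

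## 1 Introduction

Many retrieval systems must solve the Maximum Inner Product Search (MIPS) problem
$$\operatorname*{arg\,max}^{(k)}_{x\in\mathcal X}\ \langle q,x\rangle ,$$
where the query $q$ and the $N$ documents in $\mathcal X$ are sparse vectors in $\mathbb R^n$. A common design has two stages. An index in memory proposes $k'\ge k$ candidates, which are then fetched from storage and scored exactly.

Sinnamon, due to Bruch et al. [1], is one example. It records the positions of non-zero entries exactly, in inverted lists, and compresses their values into a sketch that never underestimates an inner product. The lists limit how small this index can be. If a coordinate is non-zero with probability $p$, each entry of its list takes about $\log(1/p)$ bits, however small the sketch.

Bruch et al. therefore ask [1, Section 4.1.2] whether a much smaller index can be built from lists that are supersets of the true ones, possibly shared among coordinates, with a quantifiable effect on the inner product. They also ask which $k'$ gives a desired accuracy, and whether offline construction would help.

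We study these questions in their probabilistic model of documents, with bounded values and with queries drawn from a model of the same kind. Section 5.1 states the asymptotic regime. Within it, we obtain two main results.

The first concerns recall. We assign each posting a *cost* in bits and a *worth*, which measures how much it helps to recognize a top document. Let $B(\gamma)$ be the least cost per document of keeping a fraction $\gamma$ of the total worth. We show that
$$\text{size}=(r+o(1))\,N B(\gamma),\qquad k'=k\,(N/k)^{1-\gamma+o(1)},\qquad \text{recall}\ge r-o(1)$$
is achieved by discarding postings one at a time. We also show that lowering the exponent of $k'$ and the leading constant of the size together is impossible for *any* index. This holds even when coordinates have different frequencies, and against indexes built offline with unlimited computation.

The second result concerns indexes that, like Sinnamon, always return an upper-bound. Suppose that all coordinates are equally frequent and that queries are no denser than documents. Keeping almost all upper-bounds within a factor $p^{-\zeta}$ of the expected query–document overlap requires a fraction $1-\zeta$ of the exact index. Shared superset lists attain this size. The same lists, however, are nearly useless for selecting candidates, even when combined with a Sinnamon sketch.

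Both lower bounds come from one observation. Reveal a document, one coordinate at a time, to an observer who holds the index. A posting that the observer can anticipate with non-negligible probability has cost the index almost $\log(1/p)$ bits. The postings that the observer cannot anticipate contribute almost nothing to retrieval.

Section 2 reviews earlier work, and Sections 3 and 4 describe the two indexes. Section 5 proves the results, with two lemmas deferred to the appendices. Section 6 discusses their limits.

## 2 Related Work

Static pruning is a long-standing technique [2], with variants that use query popularity [3] or an information-theoretic objective [4]. Wu et al. [5] bound the inner product error that it causes. It is a component of Seismic [6], has been evaluated widely on learned sparse vectors [7, 8], and has been combined with strong compression [9]. We claim no novelty for pruning itself. These works design and analyze particular indexes and, to our knowledge, do not bound what an arbitrary data structure can achieve.

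The closest lower bounds come from information theory. Tuncel [10] characterizes the trade-off between storage and the number of identifiable objects. Vu et al. [11] treat two-stage identification with lists and prove strong converses. There, each object is compressed separately, the source distribution is fixed, and the query is a noisy copy of a uniformly chosen object. Our query is independent of the collection, the relevant documents are defined by rank, the source becomes increasingly sparse, and compression may be joint. The distinction matters because some documents can be far more likely than others to rank highly, and our bound then fails (Proposition 5.9).

Ahlswede et al. [12] and Ingber and Weissman [13] study similarity queries on compressed data. The latter express the minimal rate without false negatives, for a fixed source, through optimal transport. Our coupling in Theorem 5.10 follows that viewpoint, and its conclusion resembles the space bound for approximate membership [14]. Weidmann and Vetterli [15] analyze magnitude thresholding for squared-error coding of sparse sources. Worst-case bounds for estimating inner products appear in [16, 17].

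We also borrow two proof devices. Conditioning on the message and on earlier coordinates is due to Wyner and to Ahlswede and Körner [18]. Applying that conditioning to likelihood ratios follows information-spectrum converses such as Oohama's [19].

## 3 PrunedScan: An Index of Subsets

PrunedScan is the LinScan algorithm of [1] applied to pruned lists. Its parameters are a fraction $r$, a precision $\delta$, and functions $\kappa_j:[-1,1]\to[0,1]$.

### 3.1 Indexing

A fixed set of $\lceil rN\rceil$ identifiers is *admitted*. When an admitted document $x$ arrives, each non-zero entry $x_j$ is kept independently with probability $\kappa_j(x_j)$. A kept entry adds a posting to list $j$. The posting holds the identifier and a value $\hat x_j$ within $\delta$ of $x_j$, written in $O(\log(1/\delta))$ bits. No decision depends on another document.

We count the space for identifiers using the Elias–Fano code. Given $\pi\in[1/N,1]$, split $[N]$ into blocks of $2^{\lceil\log(1/\pi)\rceil}$ identifiers. Write the number of entries in each block in unary, followed by their offsets. A list with $t$ entries takes at most
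$$t\,(\log(1/\pi)+2)+2N\pi \tag{1}$$
bits. Throughout, $\log$ has base 2.

### 3.2 Retrieval

The algorithm traverses the lists of the query's non-zero coordinates and accumulates $\hat S=\sum_{j\text{ kept}}q_j\hat x_j$ for each document. Its candidates are the $k'$ admitted documents with the largest $\hat S$.

## 4 SharedScan: An Index of Supersets

SharedScan is a direct implementation of the suggestion in [1]. It divides the coordinates into consecutive groups of size $g$, the last possibly smaller. Each group has one list, containing the admitted documents that are non-zero somewhere in the group.

The score of an admitted document is the number of non-zero query coordinates whose list contains it. Other documents receive the score $+\infty$. For vectors with entries in $[-1,1]$, this is always an upper-bound on the inner product.

## 5 Analysis

### 5.1 Notation and Probabilistic Model

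The documents $X^{(1)},\dots,X^{(N)}$ and the query $Q$ are independent and have independent coordinates. Coordinate $j$ of a document is *active* with probability $p_j$, and then has the law of a random variable $V$. Coordinate $j$ of the query is active with probability $\alpha_j$, and then has the law of $Y$. Inactive coordinates are zero, and $nz(x)$ is the set of active coordinates of $x$.

The laws of the independent variables $V,Y\in[-1,1]\setminus\{0\}$ are fixed. We assume that either $Y$ takes both signs, or $V$ and $Y$ are both positive. Put
$$\lambda=\sum_j\alpha_jp_j,\qquad L=\ln(N/k),\qquad b_j=\log(1/p_j),\qquad H=\sum_jp_jb_j .$$
We consider sequences of instances that, unless stated otherwise, satisfy:

- **(A1)** $\max_jp_j\to0$, $\max_j\alpha_j\to0$, and $\min_jp_j\ge1/N$.
- **(A2)** $k\to\infty$, $L\to\infty$, and $L=O(\lambda)$.
- **(A3)** $\sum_j\alpha_j^2p_j\to0$.

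Here $\lambda$ is the expected overlap of a query and a document. The sum in (A3) is the expected common overlap of two queries and a document. By (A1), the exact inverted lists have entropy $(1+o(1))NH$.

In the *uniform model*, $p_j=p$ and $\alpha_j=\alpha$, and we write $\psi_d=np$. If also $\alpha=p$, the conditions on overlap say that $\psi_d=\Omega(\sqrt{nL})$ and $\psi_d=o(n^{2/3})$. We write $c,C$ for positive constants that may change from line to line, and "w.h.p." for "with probability $1-o(1)$."

**Indexes.** An index is a binary string $M$ computed from the collection and a random seed. The possible strings are prefix-free for each seed, and the *size* of the index is the expected length of $M$. The seed is free.

From $M$, the seed, and $Q$ alone, an arbitrary procedure selects a set $\mathcal C$ of at most $k'$ candidates. Its *recall* is $\mathbb E|\mathcal C\cap\mathrm{Top}|/k$. Here $\mathrm{Top}$ is the true top-$k$ set, with ties broken by independent uniform labels that the procedure does not see.

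**Cost and worth.** Let $\ell(z)=ze^z-e^z+1=\int_0^zte^t\,dt$, and let $\theta>0$ be the unique solution of
$$\lambda\,\mathbb E\,\ell(\theta VY)=L .$$
Because $\mathbb P[VY>0]>0$ and $L=O(\lambda)$, the solution exists and is $O(1)$. Because $\ell(z)=\Theta(z^2)$ on bounded intervals,
$$\theta^2\lambda=\Theta(L).\tag{2}$$
Define $\Lambda(t)=\lambda\,\mathbb E[e^{tVY}-1]$ and $w(v)=\mathbb E\,\ell(\theta vY)=\Theta(\theta^2v^2)$.

A posting with coordinate $j$ and value $v$ has **cost** $b_j$ and **worth** $\alpha_jw(v)$. The expected worth of a whole document is $L$. For $\gamma\in[0,1]$, let
$$B(\gamma)=\min\Big\{\sum_jp_jb_j\,\mathbb E\kappa_j(V)\ :\ \sum_jp_j\alpha_j\,\mathbb E[\kappa_j(V)w(V)]\ge\gamma L\Big\},$$
where the minimum is over functions $\kappa_j$ with values in $[0,1]$.

This is a fractional knapsack problem. For $0<\gamma<1$, an optimal rule has a threshold $\eta>0$. It keeps a posting if $\alpha_jw(v)>\eta b_j$, drops it if $\alpha_jw(v)<\eta b_j$, and randomizes on ties to make the constraint tight. Consequently,
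$$\sum_jp_j\,\mathbb E\big(\alpha_jw(V)-\eta b_j\big)_+=\gamma L-\eta B(\gamma).\tag{3}$$

### 5.2 The Top Documents

We first replace ranks with a threshold. Given $q$, call a document a *hit* if its pair (score, tie-breaking label) lies in the top $e^{-L}$ fraction of that pair's distribution, in lexicographic order. Let $s(q)$ be the score at the cutoff, and let $f_q(x)$ be the probability that $x$ is a hit. Then $f_q(x)$ is a non-decreasing function of $\langle q,x\rangle$ that equals $0$ below $s(q)$ and $1$ above it.

The number of hits is $\mathrm{Binomial}(N,k/N)$, and the set of hits either contains $\mathrm{Top}$ or is contained in it. The two sets therefore differ in at most $\sqrt k$ elements in expectation.

Let $\iota$ be uniform in $[N]$. Write $X=X^{(\iota)}$, $S=\langle Q,X\rangle$, and $W=(\iota,M,\text{seed})$. The law of the experiment conditioned on $\iota$ being a hit is
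$$\mathbb P^*[\mathcal E]=e^L\,\mathbb E[f_Q(X)\mathbf 1_{\mathcal E}].$$
Under $\mathbb P^*$, both $Q$ and $\iota$ keep their original laws. For any set $\mathcal A$ determined by the collection, the seed, and the query,
$$\mathbb E|\mathcal A\cap\mathrm{Top}|/k=\mathbb P^*[\iota\in\mathcal A]+o(1).\tag{4}$$

**Lemma 5.1 (Threshold).** *Assume (A1) and (A2). There is a set $\mathcal G$ that contains $Q$ w.h.p. such that, uniformly over $q\in\mathcal G$:*

*(a) $\theta s(q)\ge L+\Lambda(\theta)-o(L)$;*

*(b) $\mathbb P[\langle q,X\rangle>C\lambda]\le e^{-2L}$;*

*(c) $\mathbb P[\langle q,X\rangle\ge s(q)-t]\le C^te^{-L}$ for all integers $t\ge1$.*

The proof is in Appendix A. Since $f_q(x)\le e^{\theta(\langle q,x\rangle-s(q))}$, part (a) gives, for every event $\mathcal E$,
$$\mathbb P^*[\mathcal E]\le o(1)+e^{o(L)}\,\mathbb E\big[e^{\theta S-\Lambda(\theta)}\mathbf 1_{\mathcal E}\big].\tag{5}$$

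The next lemma, proved in Appendix B, says that an index cannot tell in advance which documents will be hits.

**Lemma 5.2 (Hits Look Ordinary).** *Uniformly over indexes and over events $\mathcal E$ determined by $(X,W)$, we have $\mathbb P^*[\mathcal E]=\mathbb P[\mathcal E]+o(1)$.*

Once the query is known, a hit does look different on the coordinates that the two share.

**Lemma 5.3 (Matches of a Hit).** *Assume (A1) and (A2). Let $\xi_j$ be a function of $X_j$, $Q_j$, and an independent coin of its own. Suppose that $|\xi_j|\le2\theta$, and that $\xi_j=0$ unless $X_jQ_j\neq0$. Put $m=\sum_j\alpha_jp_j\,\mathbb E[\xi_j(V,Y)e^{\theta VY}]$. Then $\mathbb P^*[\,|\sum_j\xi_j-m|>\epsilon L\,]\to0$ for every fixed $\epsilon>0$.*

*Proof.* For $|u|\le1$, independence and (2) give
$$\ln\mathbb E\,e^{\theta S+u\sum_j\xi_j}\le\sum_j\alpha_jp_j\,\mathbb E\big[e^{\theta VY+u\xi_j(V,Y)}-1\big]\le\Lambda(\theta)+um+Cu^2L .$$
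By (5), with the appropriate sign of $u$, each tail has probability at most $o(1)+\exp\big((Cu^2-|u|\epsilon+o(1))L\big)$. Take $|u|$ to be a small constant. ∎

### 5.3 Recall of PrunedScan

**Theorem 5.4 (Upper Bound on Size).** *Assume (A1) and (A2), and fix $0<\epsilon<\gamma<1$ and $r\in(0,1]$. With suitable parameters and $k'=\lceil k(N/k)^{1-\gamma+\epsilon}\rceil$, PrunedScan has recall at least $r-o(1)$ and size at most $(r+o(1))NB(\gamma)$.*

*Proof.* Take the optimal rule for $B(\gamma)$, and delete every list with $\mathbb E\kappa_j(V)<\delta$ by setting $\kappa_j=0$. This loses at most $C\delta L$ of the expected worth. In this proof $C$ does not depend on the small constant $\delta$.

Encode each remaining list using (1) with $\pi=p_j$. The term $2Np_j$ is at most $2/(r\delta)$ times the expected number of postings in the list. Each posting thus takes $b_j+O(1)=(1+o(1))b_j$ bits on average, which proves the size bound.

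Let $\xi_j=\theta Q_j\hat X_j\mathbf 1[j\text{ kept}]$, so that $\sum_j\xi_j=\theta\hat S$, and let $m$ be as in Lemma 5.3. Call an admitted document *strong* if $\theta\hat S\ge m-\epsilon L/3$. That lemma gives $\mathbb P^*[\iota\text{ is strong}]\ge r-o(1)$.

It remains to count the strong documents. For $z=\theta VY$ and $\hat z=\theta\hat VY$,
$$\hat ze^z-e^{\hat z}+1=\ell(z)-\big(e^{\hat z}-e^z-(\hat z-z)e^z\big)\ge\ell(z)-C\theta^2\delta^2 .$$
Therefore
$$m-\ln\mathbb E\,e^{\theta\hat S}\ge\sum_j\alpha_jp_j\,\mathbb E\big[\kappa_j(V)(\hat ze^z-e^{\hat z}+1)\big]\ge(\gamma-C\delta)L .$$
Choose $\delta$ with $C\delta\le\epsilon/3$. By Markov's inequality, the expected number of strong documents is at most $Ne^{-(\gamma-2\epsilon/3)L}=o(k')$. W.h.p., then, every strong document is a candidate. Applying (4) to the set of strong documents completes the proof. ∎

### 5.4 Recall of an Arbitrary Index

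Now fix any index. Let $\nu_j$ be the conditional law of $X_j$ given $W$ and $X_{<j}=(X_1,\dots,X_{j-1})$. Let $a_j$ be the probability under $\nu_j$ that $X_j$ is active. For a parameter $\tau$, the *predictable* postings of $X$ are
$$T=\{j\in nz(X):a_j>\tau\}.$$
We write $\operatorname{cost}(T)=\sum_{j\in T}b_j$ and $\operatorname{worth}(T)=\sum_{j\in T}\alpha_jw(X_j)$.

We will use the following bound on the relative entropy, in nats, between two Bernoulli laws:
$$d(a\,\|\,p)\ge a\ln(a/p)-a+p.\tag{6}$$

**Lemma 5.5 (Predictable Postings Are Expensive).** *For every index,*
$$\mathbb E\sum_{j\in T}\log\frac{\tau}{ep_j}\le\frac{\mathrm{size}}{N}.$$

*Proof.* The documents are independent, so their mutual informations with $M$, given the seed, sum to at most the entropy of $M$ given the seed. Hence $I(X;W)\le\mathrm{size}/N$, in bits. By the chain rule, data processing, and (6),
$$I(X;W)\ge\frac1{\ln2}\sum_j\mathbb E\,d(a_j\|p_j)\ge\sum_j\mathbb E\big[a_j\mathbf 1[a_j>\tau]\big]\log\frac{\tau}{ep_j}.$$
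Finally, $\mathbb E[a_j\mathbf 1[a_j>\tau]]=\mathbb P[j\in T]$. ∎

The central step is to show that partial knowledge of all the other postings cannot lower the exponent of $k'$.

**Lemma 5.6 (Only Predictable Postings Help).** *Fix $\gamma,\epsilon>0$ and let $\tau\to0$. If $k'\le Ne^{-(\gamma+\epsilon)L}$, then*
$$\mathbb P^*\big[\iota\in\mathcal C,\ \operatorname{worth}(T)\le\gamma L+1\big]\to0 .$$

*Proof.* Define
$$Z_j(x)=1+\alpha_j\mathbb E[e^{\theta xY}-1],\qquad h_j(x,y)=\frac{e^{\theta xy}}{Z_j(x)},\qquad \bar h_j(y)=\int h_j(x,y)\,\nu_j(dx).$$
Both $h_j(x,\cdot)$ and $\bar h_j$ are probability densities with respect to the law of $Q_j$, and both lie between positive constants. We have $h_j(0,\cdot)=1$, $|h_j-1|\le C\theta$, and $|h_j(x,0)-1|\le C\theta\alpha_j$. Thus
$$|\bar h_j(y)-1|\le C\theta a_j,\qquad|\bar h_j(0)-1|\le C\theta\alpha_ja_j.\tag{7}$$

*Step 1: Reduction to a tilted query.* W.h.p.,
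$$\sum_{j\in nz(X)}\alpha_j\le2\lambda,\qquad\sum_j\alpha_ja_j\le2\lambda,\qquad\sum_j\big(Z_j(X_j)-1\big)\le\Lambda(\theta)+1.\tag{8}$$
Indeed, the first and third sums have means $\lambda$ and $\Lambda(\theta)$, and variances $O(\sum_j\alpha_j^2p_j)=o(1)$. The difference of the first two sums is a martingale with variance at most $\sum_j\alpha_j^2p_j$. By Lemma 5.2, (8) also holds w.h.p. under $\mathbb P^*$.

Let $\mathcal E$ be the event that (8) holds and $\operatorname{worth}(T)\le\gamma L+1$. It is determined by $(X,W)$. Let $\tilde{\mathbb P}$ have density $\prod_jh_j(X_j,Q_j)$ with respect to $\mathbb P$. Under $\tilde{\mathbb P}$, the coordinates of $Q$ are independent given $(X,W)$.

On $\mathcal E$ we have $e^{\theta S-\Lambda(\theta)}\le e\prod_jh_j(X_j,Q_j)$. By (5), it suffices to prove that
$$\tilde{\mathbb P}[\iota\in\mathcal C,\ \mathcal E]\le e^{-\Omega(L)}.$$
We split this event according to the size of $R=\prod_j\bar h_j(Q_j)$.

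*Step 2: Small values of $R$.* The event $\iota\in\mathcal C$ is determined by $(W,Q)$. Under $\mathbb P$, the query is independent of $(X,W)$. The ratio $h_j(X_j,Q_j)/\bar h_j(Q_j)$ therefore has conditional mean $1$ given $(W,Q,X_{<j})$. Integrating out $X_n,\dots,X_1$ in turn gives
$$\tilde{\mathbb E}\Big[\frac{\mathbf 1[\iota\in\mathcal C]}{R}\Big]=\mathbb E\Big[\mathbf 1[\iota\in\mathcal C]\prod_j\frac{h_j(X_j,Q_j)}{\bar h_j(Q_j)}\Big]=\mathbb P[\iota\in\mathcal C]\le\frac{k'}N .$$
Hence $\tilde{\mathbb P}[\iota\in\mathcal C,\ \ln R\le(\gamma+\epsilon/2)L]\le e^{-\epsilon L/2}$.

*Step 3: Large values of $R$.* Fix $(X,W)$ in $\mathcal E$. Under $\tilde{\mathbb P}$, the variable $\ln R$ is a sum of independent terms bounded by a constant. By (7) and (8), its variance is at most $C\theta^2\sum_j\alpha_ja_j=O(L)$.

The $j$th term has mean $\mu_j=\mathbb E[h_j\ln\bar h_j]$, where the expectation is over the original law of $Q_j$. Gibbs' inequality gives
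$$\mu_j\le\mathbb E[h_j\ln h_j]=\frac{\alpha_jw(X_j)}{Z_j}+1-\frac1{Z_j}-\ln Z_j\le(1+o(1))\,\alpha_jw(X_j),$$
where $Z_j=Z_j(X_j)=1+o(1)$. We use this bound for $j\in T$, and for inactive $j$, where it is zero.

For $j\in nz(X)\setminus T$ we have $a_j\le\tau$, and we use instead
$$\mu_j\le\mathbb E[h_j(\bar h_j-1)]=\mathbb E[(h_j-1)(\bar h_j-1)]\le C\theta^2\alpha_j\tau .$$
The mean of $\ln R$ is thus at most
$$(1+o(1))\operatorname{worth}(T)+C\tau\theta^2\lambda\le\gamma L+o(L).$$
Bernstein's inequality gives $\tilde{\mathbb P}[\ln R>(\gamma+\epsilon/2)L\mid X,W]\le e^{-\Omega(L)}$, uniformly on $\mathcal E$. Together with Step 2, this proves the lemma. ∎

**Theorem 5.7 (Lower Bound on Size).** *Assume (A1)–(A3), and fix $\gamma\in(0,1)$, $\epsilon>0$, and $r\in(0,1]$. Every index with $k'\le k(N/k)^{1-\gamma-\epsilon}$ and recall at least $r-o(1)$ has size at least $(r-o(1))NB(\gamma)$.*

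*Proof.* Take $\tau=1/\min_jb_j$. Then $\tau\to0$, and Lemma 5.5 gives $\mathbb E\operatorname{cost}(T)\le(1+o(1))\,\mathrm{size}/N$.

The sum $F=\sum_j(\alpha_jw(X_j)-\eta b_j)_+$ has mean $\gamma L-\eta B(\gamma)$ by (3), and variance $o(1)$ by (A3). Moreover, $\operatorname{worth}(T)\le\eta\operatorname{cost}(T)+F$. Outside an event of probability $o(1)$, therefore, $\operatorname{worth}(T)>\gamma L+1$ implies $\operatorname{cost}(T)>B(\gamma)$.

Using (4), Lemma 5.6, Lemma 5.2, and Markov's inequality,
$$
\begin{aligned}
r-o(1)&\le\mathbb P^*[\operatorname{worth}(T)>\gamma L+1]\\
&\le\mathbb P[\operatorname{cost}(T)>B(\gamma)]+o(1)\\
&\le(1+o(1))\frac{\mathrm{size}}{NB(\gamma)}+o(1).\qquad∎
\end{aligned}
$$

### 5.5 Special Distributions

In the uniform model, the two theorems combine into one formula.

**Corollary 5.8.** *Assume the uniform model and (A1)–(A3). Fix $\rho\in(0,1)$ and $r\in(0,1]$, and let $k'=\lceil k(N/k)^\rho\rceil$. A size of $(r\beta+o(1))NH$, where $\beta=B(1-\rho)/H$, is necessary and sufficient for recall $r-o(1)$. Moreover:*

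1. *Always, $\beta\ge c(1-\rho)$.*
2. *If $V$ is constant, then $\beta=1-\rho$.*
3. *If $\lambda/L\to\infty$, then $\beta$ tends to the least fraction of entries that carries a share $1-\rho$ of $\mathbb E[V^2]$. For $V$ uniform on $[-1,1]$, this is $1-\rho^{1/3}$.*

*Proof.* The function $B$ is convex and non-decreasing, with $B(0)=0$ and $B(1)\le H$. Its slope at $\gamma<1$ is therefore at most $H/(1-\gamma)$, so we may let $\epsilon\to0$ slowly in Theorems 5.4 and 5.7.

Item 1 follows from $\sup w\le C\,\mathbb Ew(V)$, and item 2 is immediate. In item 3, $\theta\to0$, so $w(v)=(1+o(1))\theta^2v^2\mathbb E[Y^2]/2$ uniformly in $v$. For uniform $V$, the entries with $|V|<t$ have probability $t$ and carry a share $t^3$ of $\mathbb E[V^2]$. ∎

In the last example, half the space of the exact lists gives recall $1-o(1)$ with $k'=k(N/k)^{1/8+o(1)}$. No index of that size achieves this recall with a smaller exponent.

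Assumption (A3) cannot simply be dropped. When the sum in it diverges, a small set of documents can supply almost all answers.

**Proposition 5.9.** *Assume the uniform model, (A1), and (A2), with $V,Y>0$, $\lambda=\Theta(L)$, and $n\alpha^2p\to\infty$. For each fixed $\rho\in(0,1)$, some index of size $o(NH)$ has recall $1-o(1)$ with $k'=\lceil k(N/k)^\rho\rceil$.*

*Proof.* Here $\theta=\Theta(1)$, and $\sqrt{\psi_d}=o(\lambda)$ because $\lambda^2/\psi_d=n\alpha^2p$. Apply Lemma 5.3 with $\xi_j=\theta\,\mathbf 1[X_jQ_j\ne0]$. Under $\mathbb P^*$, w.h.p. $X$ has $\lambda\mathbb Ee^{\theta VY}+o(\lambda)\ge(1+2c)\lambda$ active coordinates inside $nz(Q)$. The coordinates outside $nz(Q)$ keep their original law and contribute $\psi_d-\lambda+o(\lambda)$ more.

The event $|nz(X)|>\psi_d+c\lambda$ thus has probability $1-o(1)$ under $\mathbb P^*$. By Chebyshev's inequality, it has probability $o(1)$ under $\mathbb P$.

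Run PrunedScan with $\gamma=1-\rho/2$, admitting only such documents and marking them with $N$ extra bits. By Cauchy–Schwarz, they hold $o(N\psi_d)$ postings in expectation, so the size is $o(NH)$ by (1). The recall argument of Theorem 5.4 applies unchanged. ∎

### 5.6 Upper-Bounds and Superset Lists

An index is *upper-bounding* if it computes a score $\bar s(W,Q)$ that is always at least $\langle Q,X\rangle$. Sinnamon with an unlimited time budget has this property, as does SharedScan. True scores are typically $O(\lambda)$, so we measure upper-bounds on that scale.

**Theorem 5.10 (Size of an Upper-Bounding Index).** *Assume the uniform model with (A1), $\alpha\le p$, and $\lambda\to\infty$. Fix $\zeta\in(0,1)$ and $r\in(0,1]$. Every upper-bounding index with*
$$\mathbb P[\bar s\le\lambda p^{-\zeta}]\ge r-o(1)$$
*has size at least $(r(1-\zeta)-o(1))NH$. SharedScan meets this requirement with size at most $(r(1-\zeta)+o(1))NH$.*

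*Proof.* For SharedScan, take $g=\lfloor p^{-\zeta}/2\rfloor$. Given an admitted $X$, its score is binomial with mean at most $\alpha g|nz(X)|$. W.h.p. this mean is at most $(1/2+o(1))\lambda p^{-\zeta}$, so the score is at most $\lambda p^{-\zeta}$ w.h.p. Using $\pi=gp$ in (1) gives size at most $(r(1-\zeta)+o(1))NH+O(N\psi_d)$, and $\psi_d=o(H)$.

For the lower bound, take $\tau=p^\zeta/\log(1/p)$, which is eventually at least $\alpha$. Lemma 5.5 gives
$$\mathbb E|T|\le(1+o(1))\frac{\mathrm{size}}{N(1-\zeta)\log(1/p)}.\tag{9}$$
Fix $\epsilon\in(0,1)$, and choose $v_0>0$ with $\mathbb P[|V|<v_0]\le\epsilon/4$. W.h.p., at least $(1-\epsilon/2)\psi_d$ entries of $X$ have magnitude at least $v_0$. Outside an event of probability $o(1)$, then, $|T|\le(1-\epsilon)\psi_d$ implies the event
$$\mathcal F=\Big\{|nz(X)|\le2\psi_d\ \text{ and }\sum_{j:\,a_j\le\tau}|X_j|\ge v_0\epsilon\psi_d/2\Big\}.$$

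We will show that $\mathbb P[\mathcal F,\ \bar s\le\lambda p^{-\zeta}]\to0$. It follows that $\mathbb P[|T|>(1-\epsilon)\psi_d]\ge r-o(1)$, and (9) gives the theorem as $\epsilon\to0$.

Fix $\delta>0$ and a value $\omega$ of $W$ with $\mathbb P[\mathcal F\mid\omega]\ge\delta$. The other values of $W$ contribute at most $\delta$ in total. It thus suffices to show that $\bar s(\omega,Q)>\lambda p^{-\zeta}$ w.h.p., uniformly in such $\omega$.

Let $\mathbb P'$ be the law of $X$ given $\omega$ and $\mathcal F$, and let $a_j'=\mathbb P'[X_j\ne0\mid X_{<j}]$. The chain rule gives $\sum_j\mathbb E'd(a_j'\|a_j)\le\ln(1/\delta)$. If $a_j\le\tau$ and $a'_j>2\tau$, then $d(a_j'\|a_j)\ge a_j'/6$ by (6). The expected number of active coordinates of this kind is therefore at most $6\ln(1/\delta)$. Since $\psi_d\to\infty$, w.h.p. under $\mathbb P'$,
$$\sum_{j:\,a'_j\le2\tau}|X_j|\ge v_0\epsilon\psi_d/4.\tag{10}$$

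We now construct a query $Q'$ that has the ordinary law but matches $X$ unusually well. Draw $X$ from $\mathbb P'$, and then draw the coordinates of $Q'$ independently given $X$. If $a'_j>2\tau$, use the ordinary law of $Q_j$. Otherwise, multiply that law on the non-zero values $y$ by
$$1+\frac{\mathbf 1[X_jy>0]-\mathbb P'[X_jy>0\mid X_{<j}]}{2\tau},$$
and put the remaining mass at zero. The factor lies in $[0,1+1/(2\tau)]$ and $\alpha\le\tau\to0$, so this defines a probability law.

The variables $Q'_{<j}$ depend on $X$ only through $X_{<j}$. The factor therefore has mean $1$ given $(X_{<j},Q'_{<j})$, and so $Q'$ has exactly the law of $Q$.

Our sign assumption gives $\mathbb E(vY)_+\ge c|v|$ on the support of $V$. Hence
$$\mathbb E[Q'_jX_j\mid X]\ge\frac{c\alpha}{2\tau}|X_j|\,\mathbf 1[a'_j\le2\tau]-\alpha\,\mathbf 1[X_j\ne0].$$
Given an $X$ that satisfies (10), the inner product $\langle Q',X\rangle$ has mean $\Omega(\lambda/\tau)$ and variance $O(\lambda/\tau)$. W.h.p., then,
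$$\bar s(\omega,Q')\ge\langle Q',X\rangle\ge c\lambda/\tau>\lambda p^{-\zeta}.$$
The first inequality holds because $X$ is consistent with $\omega$. As $Q'$ has the law of $Q$, the proof is complete. ∎

This result also constrains exact retrieval. Under (A2), Lemma 5.1(b) shows that the $k$th largest score is $O(\lambda)$ w.h.p. An upper-bound excludes a document only if it does not exceed that score. Letting $\zeta\to0$, we find that excluding a fraction $r$ of the documents in this way requires $(r-o(1))NH$ bits.

One might still hope that shared lists rank documents well even though their upper-bounds are loose. They do not, even with a Sinnamon sketch of $O(\psi_d)$ fixed-precision cells per document, which has size $o(NH)$.

**Proposition 5.11.** *Assume the uniform model and (A1)–(A3), and fix $\zeta,\rho\in(0,1)$. Suppose an index consists of the SharedScan lists of all documents, with $g=\lfloor p^{-\zeta}/2\rfloor$, and any further data of size $o(NH)$. Then every selection procedure with $k'\le k(N/k)^\rho$ has recall $o(1)$.*

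*Proof.* Let $\Gamma$ be the set of lists that contain $X$. The documents are independent given the lists, so the argument of Lemma 5.5 gives $I(X;W\mid\Gamma)=o(H)$.

Let $d_j$ count the coordinates from $j$ to the end of its group, inclusive. Since $d_jp\le1$,
$$\mathbb P[X_j\ne0\mid\Gamma,X_{<j}]\le\frac{p}{1-(1-p)^{d_j}}\le\frac2{d_j}.$$
Take $\tau=1/\log(1/p)$. The chain rule and (6) now give
$$\mathbb E\big|\{j\in T:d_j\ge\sqrt g\}\big|\cdot\log\frac{\tau\sqrt g}{2e}\le I(X;W\mid\Gamma)=o(H).$$
The logarithm is $\Omega(\log(1/p))$, and only $o(n)$ coordinates have $d_j<\sqrt g$. Hence $\mathbb E|T|=o(\psi_d)$ and $\mathbb E\operatorname{worth}(T)=o(L)$. Apply (4), Lemma 5.2, and Lemma 5.6 with $\gamma=\epsilon=(1-\rho)/2$. ∎

## 6 Discussion and Conclusion

We asked how much of an inverted index a two-stage engine needs. Under (A1)–(A3), the answer is the value of a knapsack problem. It determines the exponent of $k'$ for a given size and recall. It also shows that offline, joint encoding has no first-order advantage over a rule that knows the model's parameters and sees one posting at a time.

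In the uniform model, an index of size $o(NH)$ cannot achieve constant recall with any exponent of $k'$ below $1$. Constant-factor savings are possible, and the right method depends on the task. Subsets of the true lists are optimal for recall. When queries are no denser than documents, supersets are optimal for guaranteed upper-bounds.

These results have limits. They treat a constant number of bits per posting as negligible next to $\log(1/p)$, although the two can be comparable in practice. They assume independent coordinates and bounded values, so they cover neither the correlations of learned embeddings nor the Gaussian data of [1]. We have not bounded query or update time, and we report no experiments.

Three extensions seem natural. One is the regime $\lambda=o(L)$. Another is the transition between Theorem 5.7 and Proposition 5.9, where $\sum_j\alpha_j^2p_j$ tends to a positive constant. The last is an engine that chooses each candidate after reading the previous ones, and so might use fetched documents to decode more of a jointly encoded index.

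## A Proof of Lemma 5.1

For fixed $q$, write $S=\langle q,X\rangle$. Choose $c_0>0$ with $\mathbb P[VY\ge c_0]\ge2c_0$, and put $\pi_j=\mathbb P[q_jX_j\ge c_0]$. By Chebyshev's inequality, w.h.p. the query satisfies
$$\sum_{j\in nz(q)}p_j\le2\lambda,\qquad\sum_j\pi_j\ge c_0\lambda .$$
We consider only such queries.

*Part (a).* Fix $\delta\in(0,1/2)$, let $t=(1-\delta)\theta$, and define
$$\Lambda_q(t)=\ln\mathbb Ee^{tS}=\sum_j\ln\big(1+p_j\mathbb E[e^{tq_jV}-1]\big).$$
Linearizing in the $p_j$ changes $\Lambda_q(t)$ and $t\Lambda_q'(t)$ by $O(\theta^2\sum_{j\in nz(q)}p_j^2)=o(L)$. Over the random query, the linearized sums have means $\Lambda(t)$ and $t\Lambda'(t)$, and variances $o(L)$. W.h.p., therefore, $\Lambda_q(t)=\Lambda(t)+o(L)$ and $t\Lambda'_q(t)=t\Lambda'(t)+o(L)$.

Tilt the law of $X$ by $e^{tS-\Lambda_q(t)}$. Under the tilted law, $tS$ has mean $t\Lambda_q'(t)$ and variance $O(L)$. It thus lies within $O(\sqrt L)$ of its mean with probability at least $1/2$. Undoing the tilt gives
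$$\mathbb P[tS\ge t\Lambda'(t)-o(L)]\ge\exp\big(\Lambda(t)-t\Lambda'(t)-o(L)\big).$$
Now $\theta\Lambda'(\theta)-\Lambda(\theta)=L$, and $\Lambda''=\Theta(\lambda)$ on $[0,\theta]$. Hence
$$t\Lambda'(t)-\Lambda(t)=L-\int_t^\theta u\Lambda''(u)\,du\le(1-c\delta)L ,$$
so the probability above eventually exceeds $e^{-L}$. Since $\mathbb P[S>s(q)]\le e^{-L}$,
$$\theta s(q)\ge\theta\Lambda'(t)-o(L)\ge L+\Lambda(\theta)-C\delta L-o(L),$$
with $C$ independent of $\delta$. Letting $\delta\to0$ sufficiently slowly defines $\mathcal G$ and proves (a).

*Part (b).* Let $\Delta=|nz(q)\cap nz(X)|$. Then $S\le\Delta$ and $\mathbb Ee^\Delta\le e^{4\lambda}$. Using $\Delta\le2e^{\Delta/2}$ and $L=O(\lambda)$, a large constant $K$ gives
$$\mathbb P[\Delta>K\lambda]\le\mathbb E\big[\Delta\,\mathbf 1[\Delta>K\lambda]\big]\le2e^{4\lambda-K\lambda/2}\le e^{-2L}.$$

*Part (c).* Put $G(s)=\mathbb P[S\ge s]$. For every $s$,
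$$
\begin{aligned}
K\lambda\,G(s+c_0)+e^{-L}&\ge\mathbb E\big[\Delta\,\mathbf 1[S\ge s+c_0]\big]\\
&\ge\sum_j\pi_j\,\mathbb P[S-q_jX_j\ge s]\\
&\ge\mathbb E\Big[\mathbf 1[S\ge s]\sum_{j:\,X_j=0}\pi_j\Big]\\
&\ge\frac{c_0\lambda}2\big(G(s)-e^{-L}\big).
\end{aligned}
$$
The last step uses the fact that $\sum_{j\in nz(X)}\pi_j\le K\lambda\max_jp_j=o(\lambda)$ when $\Delta\le K\lambda$.

It follows that $G(s)\le C(G(s+c_0)+e^{-L})$ for some $C\geq1$. Starting from $G(s(q)+c_0)\le e^{-L}$, induction gives $G(s(q)+c_0-ic_0)\le(2C)^ie^{-L}$ for every integer $i\ge0$. This implies (c). ∎

## B Proof of Lemma 5.2

Let $D(x)=e^L\,\mathbb E[f_Q(x)\mathbf 1[Q\in\mathcal G]]$. Since $Q$ is independent of $(X,W)$, we have $\mathbb P^*[\mathcal E]=\mathbb E[D(X)\mathbf 1_{\mathcal E}]+o(1)$. Also, $\mathbb ED(X)=1-o(1)$. It suffices to prove $\mathbb ED(X)^2\le1+o(1)$, because then $\mathbb E|D(X)-1|\to0$.

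Fix $q,q'\in\mathcal G$, and let $J=nz(q)\cap nz(q')$. Given the coordinates $X_J$, the variables $f_q(X)$ and $f_{q'}(X)$ are independent.

Let $t=|J\cap nz(X)|$, so that $X_J$ contributes at most $t$ to either score. Write $f_q(x)=\varphi(\langle q,x\rangle)$ with $\varphi$ non-decreasing, and let $X'$ be an independent document. With $t$ held fixed,
$$\mathbb E[f_q(X)\mid X_J]\le\mathbb E\big[\varphi(t+\langle q,X'\rangle)\,\big|\,X'_J=0\big]\le C^te^{-L}\prod_{j\in J}(1-p_j)^{-1}.$$
For $t=0$, the last step uses $\mathbb Ef_q(X')=e^{-L}$. For $t\ge1$, it uses Lemma 5.1(c). The same bound holds for $q'$, so
$$e^{2L}\,\mathbb E[f_q(X)f_{q'}(X)]\le\prod_{j\in J}\frac{1+C^2p_j}{(1-p_j)^2}\le\prod_{j\in J}(1+C'p_j).$$
For two independent queries, each $j$ belongs to $J$ independently with probability $\alpha_j^2$. Averaging over both queries and using (A3),
$$\mathbb ED(X)^2\le\prod_j(1+C'\alpha_j^2p_j)=1+o(1).\qquad∎$$
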